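# Renewable Weighted Sums Can Diverge in Correctly Specified Poisson Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

A renewable weighted sum (RWS) summarizes a data stream by the latest estimate and an accumulated weight, and the weight is computed from the estimates themselves. This paper asks whether that feedback can run away. We prove that it can in correctly specified Poisson regression without intercept, for normal covariates and for a smooth bounded design. In every dimension $p\ge2$, for every true parameter, starting value and fixed batch size, the estimator tends to infinity with positive probability while its reported standard errors tend to zero. The same holds for slowly growing batches and for the kernel version of the rule. A single miscoded count can cause permanent divergence with probability arbitrarily close to one. The dimension threshold is sharp: for $p=1$ the parametric estimator is strongly consistent under every batch schedule.

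*Key words: Streaming data; Renewable estimation; Poisson regression; Inconsistency; Drift condition.*

## 1. Introduction

When data arrive in batches and cannot be kept, an estimator must be updated from summaries. Let $\mathbf i_k$ be the index set of the $k$-th batch, $U$ an estimating function and $J=-\partial U/\partial\theta$. The RWS of Lin, Li and Lu (2020), which for generalized linear models is the renewable estimator of Luo and Song (2020), is

$$A_{k-1}(\hat\theta_k-\hat\theta_{k-1})=\sum_{i\in\mathbf i_k}U(\hat\theta_k;Y_i,X_i),\qquad A_k=A_{k-1}+\sum_{i\in\mathbf i_k}J(\hat\theta_k;Y_i,X_i).\tag{1.1}$$

The rule is intended for streams that never end. Each term of $A_k$ is evaluated at the estimate of the moment and is never revised. This raises two questions.

1. Can the accumulated weight feed on the errors of the estimator, and so outgrow the data forever?
2. Does an unending supply of correct data wash out one wrong record, as it does for the full-data estimator?

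We answer both in Poisson regression, where the log likelihood is concave and (1.1) has a unique solution at each step.

- **a) Divergence.** With two or more coefficients, the weight runs away with positive probability and carries the estimator to infinity. The data are independent, the model is correct, and the covariates may be bounded.
- **b) Permanent damage.** One sufficiently large response can start the divergence with probability close to one.
- **c) A sharp threshold.** Neither phenomenon occurs with one coefficient.

We now place these results among related works. Online updating of estimating equations was studied by Schifano et al. (2016) under a restriction on the number of batches. Luo and Song (2020) and Lin, Li and Lu (2020) state consistency without such a restriction, and Gao et al. (2026) remove it for a modified rule in sparse models. The conditions for (1.1) are global: Lipschitz information in Luo and Song, and bounded derivatives in Lin, Li and Lu. The Poisson model meets them at best on compact parameter sets. For the full-data likelihood, concavity makes local conditions sufficient. Our results show that it does not do so for (1.1).

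Convergence theorems for stochastic Newton methods likewise rely on control of the weights, through truncation (Bercu, Godichon and Portier, 2020) or bounds on the Hessian (Wang, Du and Na, 2026). Implicit updates with a prescribed scalar step are known to be stable, and Poisson regression is a standard illustration (Toulis and Airoldi, 2017; Asi and Duchi, 2019). Rule (1.1) is also implicit, so its failure is due to the accumulated weight.

The closest negative results that we know concern other algorithms: the extended Kalman filter for dynamic systems (Ljung, 1979) and Adam (Reddi, Kale and Kumar, 2018). We know of no earlier proof that (1.1) can be inconsistent for i.i.d. data from a correctly specified generalized linear model.

Section 2 describes the mechanism, Section 3 defines the estimators, Section 4 states the results, and Section 5 concludes. All proofs are in the Supplement.

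## 2. A motivating example

Take $U(\theta;y,x)=x(y-e^{x^T\theta})$ and a batch of one observation $(Y,X)$. Write $(\theta,A)$ and $(\theta',A')$ for the states before and after the update. Multiplying the first equation of (1.1) by $X^TA^{-1}$ and using the matrix determinant lemma gives

$$\frac{\det A'}{\det A}=1+Y\,X^TA^{-1}X+(X^T\theta-X^T\theta').\tag{2.1}$$

Lowering a linear predictor by $t$ therefore multiplies $\det A$ by at least $1+t$, however large $A$ already is. The rule counts the correction of its own error as information.

The following picture is heuristic. Suppose that $A$ has size $e^a$ with $a$ large, and that $|\theta|$ is of order $a$. Ordinary responses are then too small to matter. The state changes only when a covariate falls in the half-space $\{x:x^T\theta>a\}$. The update moves the boundary of the half-space onto that covariate, and by (2.1) it multiplies $\det A$ by roughly $a$.

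On the line, each such covariate is a new record. The boundary recedes, updates become rare, and the ordinary data catch up. In the plane, the boundary pivots about an earlier covariate that has a large weight. A new covariate close to the pivot turns the boundary sharply and brings it back toward the bulk of the design. We will show that these returns keep the growth going forever.

## 3. Models and online updating estimations

### 3.1 Poisson regression

Write $n_k=|\mathbf i_k|$ and $N_k=n_1+\dots+n_k$. To include kernel methods, we give observation $i$ a nonrandom weight $\omega_i>0$. The rule is

$$A_{k-1}(\hat\theta_k-\hat\theta_{k-1})=\sum_{i\in\mathbf i_k}(\omega_iY_i-w_i)X_i,\qquad A_k=A_{k-1}+\sum_{i\in\mathbf i_k}w_iX_iX_i^T,\tag{3.1}$$

where $w_i=\omega_i\exp(X_i^T\hat\theta_k)$ and $X_i\in\mathbb R^p$. Equivalently, $\hat\theta_k$ minimizes

$$\tfrac12\|\theta-\hat\theta_{k-1}\|_{A_{k-1}}^2+L_k(\theta),\qquad L_k(\theta)=\sum_{i\in\mathbf i_k}\omega_i\big(e^{X_i^T\theta}-Y_iX_i^T\theta\big),\tag{3.2}$$

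with $\|x\|_A^2=x^TAx$.

The starting value $\hat\theta_0$ and the positive definite matrix $A_0$ are arbitrary. The usual start, from the maximum likelihood estimate and information of the first batch, is covered by conditioning on that batch whenever the estimate exists and the information is nonsingular.

### 3.2 The kernel version

Suppose that $Y$ given $(T,X)$ is Poisson with mean $\exp\{X^T\alpha(T)\}$, where $T\in[0,1]$. The kernel RWS $\hat\alpha_k(t)$ of Lin, Li and Lu is then (3.1) with $\omega_i=h_k^{-1}K((T_i-t)/h_k)$ for $i\in\mathbf i_k$.

## 4. Theoretical properties

The eigenvalues of $A$ are $\lambda_1(A)\le\dots\le\lambda_p(A)$. We use the following conditions, in which $B$ is any finite constant.

**(C1)** The $X_i$ are i.i.d. with density proportional to $e^{-H(x)/2}$. Either $H(x)=|x|^2$ (the *normal design*), or $H(x)=1/(1-|x|^2)$ for $|x|<1$ and $H(x)=\infty$ otherwise (the *bounded design*).

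**(C2)** The pairs $(Y_i,X_i)$ are independent, and $Y_i$ given $X_i$ is Poisson with mean $\exp(X_i^T\theta_i^*)$, where $|\theta_i^*|\le B$.

**(C3)** We have $1\le n_k\le Bk^\delta$, and $|\log\omega_i|\le B\log(k+1)$ for $i\in\mathbf i_k$.

Here $\delta=\delta(p)>0$ is the constant constructed in the proof of Lemma 1. Ordinary Poisson regression is the case $\theta_i^*\equiv\theta^*$, $\omega_i\equiv1$. Since (3.1) is linearly equivariant, nonsingular linear images of the two designs behave in the same way.

We say that the rule *runs away* if

$$|\hat\theta_k|\ge k^\delta\quad\text{and}\quad\lambda_1(A_k)\ge\exp(k^\delta)\quad\text{for all large }k.\tag{4.1}$$

**Lemma 1.** *Let $p\ge2$, assume (C1)–(C3), and fix $k_0$ and $\kappa\ge1$. Suppose that the state $(\theta,A)$ after batch $k_0$, with $a=\log\lambda_1(A)>0$, satisfies*

$$\lambda_p(A)\le\kappa e^a,\qquad|\theta|\le\kappa a,\qquad x^T\theta\ge a-\kappa\ \text{ for some $x$ with }H(x)\le\kappa.\tag{4.2}$$

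*Then the rule runs away with conditional probability at least $1-C/a$, where $C$ depends only on $p,B,k_0,\kappa$.*

The main result follows from the lemma.

**Theorem 1.** *Let $p\ge2$. Under (C1)–(C3), from every starting state, the rule runs away with positive probability.*

**Remark 1. Failure of consistency and of the oracle property.** In ordinary Poisson regression, the theorem has three consequences.

1. The estimator is not consistent, even in probability, and $E|\hat\theta_k-\theta^*|^2\to\infty$. The full-data maximum likelihood estimator is consistent and efficient.
2. On the event (4.1), standard errors computed from $A_k^{-1}$ are at most $\exp(-k^\delta/2)$.
3. Every fixed batch size is covered. So is $n_k\asymp k^\delta$, for which $n_k\to\infty$ and $k=O(N_k^c)$ with some $c<1$.

The probability that our proof supplies in Theorem 1 is extremely small. One wrong record changes this.

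**Theorem 2.** *Let $p\ge2$, assume (C1)–(C3), and condition on the first $k_0$ batches. Suppose that one covariate of batch $k_0$ lies in the interior of the convex hull of the origin and the other covariates of that batch. Replace its response by $y\ge2$. Then the rule runs away with probability at least $1-C/\log y$, where $C$ is almost surely finite and does not depend on $y$.*

The next result concerns the mean integrated squared error, the criterion in the numerical study of Lin, Li and Lu.

**Corollary 1.** *In Section 3.2, let $p\ge2$, let $\alpha$ be bounded, and let $X$ satisfy (C1). Let $T$ be independent of $X$ with a continuous positive density. Use i.i.d. data, a fixed batch size, the uniform or Epanechnikov kernel, and $h_k=cN_k^{-1/5}$. Then, for each $t\in(0,1)$, $|\hat\alpha_k(t)|\to\infty$ with positive probability, and*

$$E\int_0^1|\hat\alpha_k(t)-\alpha(t)|^2\,dt\to\infty.$$

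Finally, the restriction $p\ge2$ is necessary.

**Theorem 3.** *Let $p=1$, and assume (C1) and (C2) with $\theta_i^*\equiv\theta^*$ and $\omega_i\equiv1$. For every sequence of batch sizes and every starting state, $\hat\theta_k\to\theta^*$ almost surely.*

**Remark 2. Order of limits.** The consistency proof of Lin, Li and Lu is an induction over a fixed number of batches whose sizes all tend to infinity. Theorem 1 concerns one stream with $k\to\infty$, and is compatible with consistency in that other sense. Because the start in Theorem 3 is arbitrary, the scalar rule also recovers from any finite number of wrong records.

## 5. Conclusions and future works

The accumulated weight of an RWS need not measure the information in the data. With two or more Poisson coefficients it can sustain its own growth, and neither a correct model nor bounded covariates prevent this. A consistency theorem for perpetual streams therefore needs more than concavity and local regularity.

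Three questions remain open. Our designs have no intercept, and the proof does not extend to a model with one. We have not determined how fast the batches must grow to exclude divergence. Finally, our constants are crude, and we make no numerical claim about how often divergence occurs in uncontaminated data.

# Supplement

## S.1. Proof of Lemma 1

Put
$$c_0=3p(p+4)+1,\qquad c_1=2c_0+14,\qquad W=8p(2c_1+1).$$
A constant $c_2\ge2$, depending only on $p$, is chosen in Step 6, and $\delta=1/\{17(c_2+2)\}$.

We divide time into stages $j=j_0,j_0+1,\dots$, where $j_0$ is the integer part of half the initial value of $a$. We may assume that $j_0$ is large. Asymptotic notation refers to $j\to\infty$ and denotes deterministic bounds, which may depend on $p,B,k_0,\kappa,c_2$. The constants $c_3,Q,d,\gamma$ below depend only on $p$, so the choice of $c_2$ is not circular. A quantity is *negligible* if it is $O(j^{-m})$ for every $m$.

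### Step 1. Stages

Set $\tau_{j_0}=k_0$. Stage $j$ starts from the state $(\theta,A)$ after batch $\tau_j$. Define

$$a=\log\lambda_1(A),\quad \ell=a-\sqrt a,\quad \nu=\theta/|\theta|,\quad\rho=\ell/|\theta|,\quad s=H(\rho\nu).$$

A covariate $X$ is an *exceedance* if $\nu^TX>\rho$, that is, if $X^T\theta>\ell$. The stage ends with the first batch $\tau_{j+1}>\tau_j$ that contains an exceedance. Call the covariates of this last batch $X_1,\dots,X_n$, and let $\bar A$ be the weight matrix just before it. Primes denote quantities just after it.

The starting state is *regular* if

$$j\le a\le j^2,\qquad\lambda_p(A)+\|\theta\|_A^2\le j^{c_1}e^a,\qquad s\le c_2\log j,\qquad\tau_j\le j^{c_2+2}.\tag{S.1}$$

By (4.2), the first state is regular, with $s\le\kappa$.

A stage is *valid* if all earlier stages are valid, its starting state is regular, and the following hold:

1. $\tau_{j+1}-\tau_j\le j^{c_2+1}$.
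2. In each batch $k$ of the stage, $H(X_i)\le10\log(k+j_0)$ and $Y_i\le k+j_0$.
3. Any $p$ vectors chosen from $X_1,\dots,X_n$ and a fixed orthonormal eigenbasis of $\bar A$ have absolute determinant at least $j^{-p(p+3)}$.

After an invalid stage the construction stops, and all later stages count as invalid.

Regularity and condition 1 give $\tau_{j+1}\le(j+1)^{c_2+2}$, $n\le j^{1/16}$ and $|\log\omega_i|=O(\log j)$. In both designs $|x|^2\le H(x)$. Hence, in a valid stage, $|X_i|^2=O(\log j)$ and $|\theta|\ge j/\log j$.

### Step 2. Deterministic bounds in a valid stage

Strong convexity of (3.2) gives
$$|\hat\theta_k-\hat\theta_{k-1}|\le e^{-a}|\nabla L_k(\hat\theta_{k-1})|.$$
For a batch without exceedances, the right side is at most $j^{O(1)}e^{-\sqrt a}$ as long as $|\hat\theta_{k-1}-\theta|\le1/j$. There are $j^{O(1)}$ such batches. By induction, their iterates stay negligibly close to $\theta$, and $e^{-a}\|\bar A-A\|$ is negligible.

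Let $\tilde\theta$ be the iterate before the last batch plus $\bar A^{-1}\sum_i\omega_iY_iX_i$. Then $|\tilde\theta-\theta|$ is negligible. With $\Delta=\tilde\theta-\theta'$,

$$\bar A\Delta=\sum_iw_iX_i,\qquad A'=\bar A+\sum_iw_iX_iX_i^T.\tag{S.2}$$

Thus $\theta'$ minimizes $\frac12\|t-\tilde\theta\|_{\bar A}^2+\sum_i\omega_ie^{X_i^Tt}$. Comparison with $t=0$, using strong convexity, gives

$$\|\theta'\|_{\bar A}^2+\|\Delta\|_{\bar A}^2+2\sum_iw_i\le\|\tilde\theta\|_{\bar A}^2+2\sum_i\omega_i\le\|\theta\|_A^2+e^a.\tag{S.3}$$

Consequently

$$|\Delta|\le2j^{c_1/2},\qquad\max_iX_i^T\theta'\le a+O(\log j),\qquad0\le a'-a=O(\log j).\tag{S.4}$$

We next show that the second bound of (S.1) is inherited. Expand $\bar A\Delta$ in the eigenbasis of $\bar A$. The first equation of (S.2) becomes a linear relation among the $n+p$ vectors of condition 3. Any $p$ of these form a matrix with least singular value at least $\sigma=j^{-p(p+4)}$.

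Let $z_1\ge z_2\ge\cdots$ be the absolute coefficients in the relation. Moving the $p$ terms with the largest coefficients to one side gives
$$\sigma z_1\le n\,O(\sqrt{\log j})\,z_p.$$
Each of those $p$ vectors appears in $A'$ with weight at least $z_p/(1+|\Delta|)$. Hence $e^{a'}\ge\sigma^2z_p/(1+|\Delta|)$, and
$$\max_iw_i\le z_1\le j^{c_0+c_1/2}e^{a'}.$$

By (S.4), $w_i(X_i^T\theta')^2\le\omega_i+4j^4w_i$. Together with (S.3), this yields

$$\lambda_p(A')+\|\theta'\|_{A'}^2\le(j^{c_1}+3)e^a+j^5\max_iw_i\le(j+1)^{c_1}e^{a'}.\tag{S.5}$$

The next state can therefore fail to be regular only through $a'<j+1$ or $s'>c_2\log(j+1)$.

Call $X_i$ *heavy* if $w_i\ge e^{a-\sqrt a/2}$. By (S.4), a heavy covariate has $X_i^T\theta'\ge\ell'$, so

$$\nu'^TX_i\ge\rho'.\tag{S.6}$$

In that case $s'\le H(X_i)$. If no covariate is heavy, (S.2) shows that $|\theta'-\theta|$ and $a'-a$ are negligible, and then so is $s'-s$. The batch contains an exceedance, so in both cases

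$$s'\le1+\max_iH(X_i).\tag{S.7}$$

### Step 3. The law of the last batch

Suppose that the state is regular. The probability $q$ that one covariate is an exceedance satisfies

$$j^{-c_2}\le q\le Ce^{-0.4s}.\tag{S.8}$$

The upper bound follows from $Ee^{0.4H(X)}<\infty$. For the lower bound, the half-space contains a ball of radius at least $c(1+s)^{-2}$ on which $H\le s+1$.

Now condition on $\tau_{j+1}$ and on all earlier batches, and suppose that condition 1 holds. We do not condition on conditions 2 and 3 for the last batch. Its covariates are an i.i.d. sample conditioned to contain an exceedance. The expected number of exceedances beyond the first is at most $nq$. Given which covariates are exceedances, they are independent, and each non-exceedance has at most twice the design density.

Put $b=1$ in the normal design and $b=s$ in the bounded design, and let $r=b\rho$. For an exceedance $X$, write
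$$bX=\xi\nu+Z,\qquad Z\perp\nu,\qquad v=\xi^2-r^2+|Z|^2.$$

In the normal design, $\xi$ is standard normal conditioned on $\xi>r$, and $Z$ is an independent standard normal vector in $\nu^\perp$. Call this the *reference law*. Under it:

- the density of $\xi$ is at most $1+r$;
- $P(\xi^2-r^2>t)\le e^{-t/2}$, so $v$ is stochastically smaller than $\chi^2_{p+1}$;
- $r(\xi-r)$ converges to a standard exponential variable as $r\to\infty$.

In the bounded design, $H(X)-s=v/(1-v/s)$. The density of $(\xi,Z)$ relative to the reference law is therefore proportional to
$$\exp\{-v^2/(2(s-v))\}\,1\{v<s\}.$$
Since $s\ge1$, the normalizing constant is bounded below, and it tends to one as $s\to\infty$.

In both designs $H(X)-s\ge v$. It follows that $Ee^{(H(X)-s)/4}\le C(p)$ for an exceedance. It also follows that, for every unit vector $u$, each $u^TX_i$ has conditional density at most $(\log j)^{O(1)}$.

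To check condition 3, choose $p$ of the vectors and list the eigenvectors first. The distance of each covariate from the span of its predecessors is below $j^{-p-3}$ with probability at most $(\log j)^{O(1)}j^{-p-3}$. There are at most $j^p$ choices, so condition 3 fails with probability at most $j^{-2}$.

### Step 4. Growth of the weight

Let $\bar u$ be a unit eigenvector for $\lambda_1(\bar A)$. Call the stage *strong* if
$$\max_iX_i^T\theta\ge a+\sqrt a\quad\text{and}\quad\min_i|\bar u^TX_i|\ge j^{-1/8}.$$
By the density bound, this fails with conditional probability at most
$$(\log j)^{O(1)}(j^{-1/2}+nj^{-1/8})=o(1).$$

In a valid strong stage, (S.4) gives $X_i^T\Delta\ge\sqrt j/2$ for some $i$. Hence $|\Delta|\ge\sqrt j/\log j$. For every $x$,
$$|\bar A^{-1}x|^2\le\frac{x^T\bar A^{-1}x}{\lambda_1(\bar A)}\le\frac{(x^T\bar A^{-1}x)^2}{(\bar u^Tx)^2}.$$
Applying this in (S.2), we obtain

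$$\frac{\det A'}{\det A}\ge\sum_iw_iX_i^T\bar A^{-1}X_i\ge j^{-1/8}|\Delta|\ge j^{1/4}.\tag{S.9}$$

### Step 5. The boundary returns

This is the only step that uses $p\ge2$. Let $\mathcal G_j$ be the history at the start of stage $j$, and put $S_j=\max(s,\log j)$. For a valid stage define

$$\zeta_j=1+\big(\max_iH(X_i)-S_j\big)_+,\qquad D_j=S_j+\zeta_j-S_{j+1}.$$

By (S.7), $D_j\ge0$. For an invalid stage put $\zeta_j=0$ and $D_j=\infty$. Step 3 and $n\le j^{1/16}$ give

$$E(e^{\zeta_j/4}\mid\mathcal G_j)\le C\big\{1+j^{1/16}e^{-S_j/4}+(1+j^{1/16}q)e^{(s-S_j)/4}\big\}\le c_3.\tag{S.10}$$

Enlarge $c_3$ so that also $E(\zeta_j\mid\mathcal G_j)\le c_3$, and put $Q=2(W+1)c_3+2$. We claim that for some $d=d(p)\ge Q$,

$$E\Big[\min\Big(d,\sum_{m=j}^{j+W}D_m\Big)\Bigm|\mathcal G_j\Big]\ge Q/2\qquad\text{whenever }S_j\ge2\log j.\tag{S.11}$$

*(a) Reduction to one covariate.* Call stage $m$ *simple* if it has exactly one exceedance $X$, and the other covariates of its last batch satisfy $H(X_i)\le\frac12\log m$. If $s\ge\log m$, this has probability $1-o(1)$ under the conditioning of Step 3.

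Consider a valid simple stage with $s'\ge\log(m+1)$. In both designs, the other covariates satisfy $|X_i|/\rho'\le1-1/(2\log m)$. Their predictors are therefore at most $a'-a'/(2\log m)$, and they are not heavy. Writing $w$ for the weight of $X$, we get

$$\theta-\theta'=w\bar A^{-1}X+\text{negligible},\qquad A'=\hat A+wXX^T,\qquad A\preceq\hat A\preceq2A.\tag{S.12}$$

If $X$ is heavy, then (S.6) and the convexity of $H$ as a function of $|x|^2$ give

$$|X-\rho'\nu'|^2\le|X|^2-\rho'^2\le\frac{H(X)-s'}{b'^2}\le\frac{D_m}{b'^2}.\tag{S.13}$$

*(b) A pivot forms.* Let $u$ be a unit eigenvector for $\lambda_1(A)$. Call the state at the start of stage $m$ *pivoted* if

$$s\ge\tfrac32\log m,\qquad\frac{\lambda_1(A)}{\lambda_2(A)}\le m^{-1/(9p)},\qquad r|u^T\nu|\le\sqrt Q+1.\tag{S.14}$$

Let $S_j\ge2\log j$. While the sum of the $D_m$ from stage $j$ onward is below $Q$, the completed stages are valid and $S_m\ge2\log j-Q$. Thus, outside an event of probability $o(1)$, either $\sum_{m=j}^{j+W-1}D_m\ge Q$, or these $W$ stages are all valid, simple and strong with sum below $Q$.

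In the second case, (S.9) multiplies the determinant by at least $j^{W/4}$. The condition numbers at the two ends are at most $j^{c_1}$ and $(j+W)^{c_1}$. Hence $\lambda_2$ grows by a factor of at least
$$j^{W/(4p)-2c_1-1}=j^{W/(8p)}.$$
In one of the stages, therefore, $\lambda_2(A')\ge j^{1/(8p)}\lambda_2(A)$.

Apply (S.12) to that stage. Interlacing for rank-one updates and Weyl's inequality give
$$\lambda_1(A')\le2\lambda_2(A),\qquad w|X|^2\ge\lambda_2(A')-2\lambda_2(A)\ge\tfrac12\lambda_2(A').$$
So $X$ is heavy, and $\lambda_1(A')/\lambda_2(A')\le2j^{-1/(8p)}$. Since $w(u'^TX)^2\le\lambda_1(A')$, we also have $(u'^TX)^2\le4|X|^2j^{-1/(8p)}$. Now (S.13) and $b'=O(\log j)$ yield
$$r'|u'^T\nu'|\le b'|u'^TX|+\sqrt Q\le\sqrt Q+1.$$
The state after this stage is pivoted.

*(c) The boundary turns.* Let stage $m$ start from a pivoted state. Fix $d\ge(\sqrt Q+6)^2$ and put $\epsilon=1/(3\sqrt d)$. If regularity or condition 1 fails, then $D_m=\infty$. Otherwise, let $\mathcal E$ be the event that the stage is simple and its exceedance satisfies

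$$1\le r(\xi-r)\le2,\qquad|Z|\le\sqrt Q+5,\qquad\epsilon/2\le b\,u^TX\le\epsilon.$$

Here $r\to\infty$. Under the first requirement, (S.14) gives $|\xi u^T\nu|\le\sqrt Q+2$. The component of $u$ orthogonal to $\nu$ has length $1-o(1)$. The last requirement thus places one coordinate of $Z$ in an interval of length at least $\epsilon/2$ inside $[-\sqrt Q-4,\sqrt Q+4]$. By Step 3, $\mathcal E$ has conditional probability at least $c(p,Q)\epsilon$ for large $m$.

We show that $D_m\ge d$ on $\mathcal E$. Suppose not. Then the stage is valid, $s-d\le s'\le s+O(1)$, and (S.12) holds. In particular, $b'/b\to1$ and $\rho'/\rho\to1$.

Since $X^T\theta\ge\ell(1+r^{-2})$ and $r=O(\log m)$, (S.4) gives
$$X^T(\theta-\theta')\ge(1-o(1))\,\ell/r^2.$$
By (S.14), $e^a\bar A^{-1}=uu^T+O(m^{-1/(9p)})$. Therefore
$$\frac{|\bar A^{-1}X|}{X^T\bar A^{-1}X}\ge(1-o(1))\frac b\epsilon,$$
and (S.12) gives

$$|\theta-\theta'|\ge(3-o(1))\sqrt d\;b\ell/r^2.\tag{S.15}$$

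This is not negligible, so $X$ is heavy. By (S.13), $|X-\rho'\nu'|\le\sqrt d/b'$. On $\mathcal E$ we also have $|X-\rho\nu|\le\sqrt d/b$. Use $\theta=\ell\nu/\rho$, $\ell'-\ell=O(\log m)$, and the identity
$$\Big|\frac\nu\rho-\frac{\nu'}{\rho'}\Big|=\frac{|\rho\nu-\rho'\nu'|}{\rho\rho'}.$$
They give $|\theta-\theta'|\le(2+o(1))\sqrt d\,b\ell/r^2$, which contradicts (S.15).

From a pivoted state we thus have
$$E[\min(d,D_m)\mid\mathcal G_m]\ge c(p,Q)\sqrt d/3.$$
Choose $d$ so that the right side is at least $Q$.

To prove (S.11), stop at the first state that is pivoted or at which the accumulated drops have reached $Q$. By (b), this occurs by index $j+W$ with probability $1-o(1)$. In either case, the conditional expectation of the minimum in (S.11) is then at least $Q$. The claim follows.

### Step 6. Conclusion

We use an exponential drift argument in the manner of Hajek (1982). Put
$$G=\sum_{m=j}^{j+W}\zeta_m-\min\Big(d,\sum_{m=j}^{j+W}D_m\Big).$$
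When $S_j\ge2\log j$, we have
$$E(G\mid\mathcal G_j)\le-1,\qquad G\ge-d,\qquad E(e^{G/4}\mid\mathcal G_j)\le c_3^{W+1}.$$
Taylor's formula gives $\gamma=\gamma(p)\in(0,1/8]$ with $E(e^{\gamma G}\mid\mathcal G_j)\le1-\gamma/2$.

Let $V_j=e^{\gamma S_j}$ if all stages before $j$ are valid, and $V_j=0$ otherwise. Then $V_{j+W+1}\le V_je^{\gamma G}$. Using (S.10) when $S_j<2\log j$, we obtain
$$EV_{j+W+1}\le(1-\gamma/2)EV_j+c_3^{W+1}j^{2\gamma}.$$
Since $S_{j_0}=\log j_0$, (S.10) also bounds the first $W+1$ values. Induction gives $EV_j\le C(p)j^{2\gamma}$. Set $c_2=2+2/\gamma$.

The first invalid stage $j$, if there is one, has one of the following causes.

- **The bound on $s$ fails.** By Markov's inequality, this has probability $O(j^{-2})$.
- **Condition 1 or 3 fails.** By (S.8) and Step 3, this has probability $O(j^{-2})$.
- **Condition 2 fails.** The variables $e^{0.4H(X_i)}$ and $Y_i^4$ have bounded means. The probability, over all stages together, is at most $C\sum_kn_k(k+j_0)^{-4}=O(1/j_0)$.
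- **We have $a<j$.** Since $a$ is nondecreasing, this requires $j>2j_0$. Each stage is strong or invalid with conditional probability at least $1/2$. By Azuma's inequality, outside an event of probability $e^{-j/16}$, at least $j/8$ earlier stages are of this kind. They are valid, so (S.5) and (S.9) give $a\ge j\log j_0/(32p)-c_1\log j\ge j$.

Summing over $j\ge j_0$, all stages are valid with probability $1-O(1/j_0)$. On this event, for $\tau_j\le k<\tau_{j+1}$,
$$\lambda_1(A_k)\ge e^j,\qquad|\hat\theta_k|\ge j/\log j-1,\qquad k^\delta\le(j+1)^{1/17}.$$
This proves (4.1). $\square$

## S.2. Proofs of the theorems

*Proof of Theorem 1.* Let $u_1,\dots,u_p$ be orthonormal eigenvectors of $A_0$, with eigenvalues $\lambda_1,\dots,\lambda_p$. In batch $l\le p$, take one observation with covariate $u_l/2$ and integer response $y$. Let all other covariates and responses in these batches be zero.

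Batch $l$ then changes only the $l$-th eigenvalue and the coordinate $t=u_l^T\theta$. The new coordinate solves
$$\lambda_l(t-u_l^T\hat\theta_0)=\tfrac12\omega\,(y-e^{t/2}),$$
where $\omega$ is the weight of the chosen observation. As $y\to\infty$, $t=2\log y+o(1)$, and the new eigenvalue is of order $y$. Hence the state after batch $p$ satisfies (4.2) with $x=u_1/2$, a fixed $\kappa$, and $a=\log y+O(1)$.

Fix $y$ large. The state is continuous in the covariates, so (4.2) holds with $2\kappa$ on an open neighbourhood of this configuration. That neighbourhood and the prescribed responses together have positive probability. Lemma 1 completes the proof. $\square$

*Proof of Theorem 2.* Label the altered observation $0$. Let $\theta'$ be the estimate after batch $k_0$, and put $\eta_i=X_i^T\theta'$ and $m=\max(0,\max_i\eta_i)$. Constants may depend on the conditioned data, but not on $y$.

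The hull condition gives $X_0=\sum_{i\ne0}\pi_iX_i$ with $\pi_i\ge0$ and $\pi=\sum_i\pi_i<1$. Hence $\eta_0\le\pi m$. Equation (3.1) reads

$$A_{k_0-1}\theta'+\sum_iw_iX_i=\omega_0yX_0+O(1).\tag{S.16}$$

Take the inner product with $\theta'$ and use $w_i\eta_i\ge-\omega_i$. This gives $|\theta'|^2+me^m\le C(1+ym)$. Therefore
$$\max_iw_i=O(y),\qquad w_0=O(y^\pi),\qquad|\theta'|=O(\sqrt{y\log y}).$$
Dividing (S.16) by $y$, we find $\sum_{i\ne0}(w_i/y)X_i\to\omega_0X_0$.

Almost surely, any $p$ covariates of the batch are linearly independent. So $X_0$ is not in the span of any $p-1$ others, and at least $p$ of the weights are at least $cy$ for large $y$. All eigenvalues of $A_{k_0}$ are then of order $y$. The corresponding $p$ predictors equal $\log y+O(1)$, which gives $|\theta'|=O(\log y)$. Thus (4.2) holds with $a=\log y+O(1)$, and Lemma 1 applies. $\square$

*Proof of Corollary 1.* Fix $t$. Batch $k$ contains a nonzero weight with probability of order $k^{-1/5}$, independently over $k$. Almost surely, the number of such batches among the first $k$ is of order $k^{4/5}$.

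All weights in batch $k$ are $O(k^{1/5})$, and $P(0<\omega_i<k^{-2})=O(k^{-2})$. By the Borel–Cantelli lemma, the nonzero weights are eventually at least $k^{-2}$.

Condition on all the $T_i$, delete the zero weights and the empty batches, and renumber. The recursion is unchanged, and (C1)–(C3) hold with $\theta_i^*=\alpha(T_i)$ and some finite $B$. Theorem 1 gives the first assertion, and Fatou's lemma gives the second. $\square$

*Proof of Theorem 3.* Let $U_m(t)=\sum_{i\in\mathbf i_m}X_i(Y_i-e^{tX_i})$, which is nonincreasing in $t$. Fix $t>\theta^*$. The summands have negative mean and finite moments of every order.

For a given $l$, put $P_m=\sum_{h=l}^mU_h(t)$ and $R_l=\max(0,\sup_{m\ge l}P_m)$. If $\hat\theta_m>t$ for $l\le m\le k$, then (3.1) and summation by parts give

$$\hat\theta_k-\hat\theta_{l-1}\le\sum_{m=l}^{k-1}P_m\Big(\frac1{A_{m-1}}-\frac1{A_m}\Big)+\frac{P_k}{A_{k-1}}\le\frac{R_l}{A_{l-1}}.\tag{S.17}$$

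If a random walk has negative drift and its steps have all moments, then its maximum has all moments (Kiefer and Wolfowitz, 1956). The Borel–Cantelli lemma therefore gives $R_l=O((1+N_{l-1})^{1/20})$ almost surely.

Apply (S.17) from the start of each run above $t$, and apply its analogue below a point smaller than $\theta^*$. Since $A_{l-1}\ge A_0$, we obtain $\max_{m\le k}|\hat\theta_m|\le N_k^{1/10}$ for large $k$.

By Chernoff's bound, almost surely at least $cN^{9/10}$ of the first $N$ covariates satisfy $N^{-1/10}\le|X_i|\le2N^{-1/10}$, for all large $N$. With $N=N_k$, each contributes at least $e^{-2}N_k^{-1/5}$ to $A_k$. Hence $A_k\ge c'N_k^{7/10}$ and $R_l/A_{l-1}\to0$. The iterates are therefore bounded, and the strong law gives $A_k=O(N_k)$.

Suppose that a run above $t$ never ended. By the strong law, $P_m\le-cA_m$ for large $m$. The middle expression of (S.17) would then be at most
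$$C-c\sum_{m=l}^{k-1}\Big(\frac{A_m}{A_{m-1}}-1\Big)\le C'-c\log A_{k-1}\to-\infty,$$
which is impossible.

All runs above $t$ are thus finite, and (S.17) with $R_l/A_{l-1}\to0$ gives $\limsup_k\hat\theta_k\le t$. Let $t\downarrow\theta^*$ along a sequence, and argue symmetrically from below. $\square$
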